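# A SHORT PROOF OF UNIQUENESS IN CONVEX DYNAMIC PROGRAMMING WITH BOUNDED RECURSIVE UTILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bloise and Vailakis study convex dynamic programs with bounded returns, a monotone concave aggregator and a subhomogeneous certainty equivalent. Under standard continuity conditions, and provided that an interior plan is feasible from every non-trivial state, they prove that the Bellman operator has exactly one fixed point in a natural order interval. This fixed point is continuous and attracts every orbit in the interval, uniformly on compact sets. We derive their theorem from one finite-horizon inequality, proved by backward induction. The proof uses no fixed point theorem and no optimal policy. It dispenses with their monotone continuity assumption and gives an explicit error bound at each non-trivial state.

*JEL classification:* C61; D81; D91

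*Keywords:* Recursive Utility; Thompson Aggregator; Bellman Operator; Value Iteration

## 1. Introduction

When preferences are recursive, the Bellman operator is often not a contraction, and it may have several fixed points. Bloise and Vailakis [4, Proposition 3] identify a broad class of programs in which it is nevertheless well behaved. The program is convex, returns are bounded, the aggregator is monotone and concave, and consumption can eventually be kept away from zero from every non-trivial state. Only one such plan needs to be feasible. Optimal plans may well reach the boundary, where utility values need not be unique. The purpose of this note is to give a short proof of that theorem in its full stochastic generality.

The original proof works with the infinite horizon. It first shows, by two separate limit arguments, that the lower and upper orbits converge to fixed points. It then selects an optimal policy for the upper fixed point and mixes the resulting plan with an interior one. To evaluate the mixture, it extends the certainty equivalent to non-measurable functions and introduces an auxiliary operator on adapted processes. Uniqueness is proved for that operator, and Tarski's Theorem transfers the conclusion to the Bellman operator.

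We keep the idea of mixing with an interior plan, but apply it before passing to the limit. Consider the $n$-period program, once with terminal value zero and once with a large terminal value. Putting a small weight on the interior plan secures a little utility in every period. By concavity these gains add up, and over a long horizon they compensate for the whole terminal value. The two finite-horizon values are therefore close. Existence, uniqueness, continuity and convergence then follow together, because everything is squeezed between two monotone sequences of continuous functions with the same limit.

Section 2 describes the program. Section 3 states the inequality and the theorem. Section 4 discusses earlier work. The proofs are in the appendix. Their only outside ingredients are the theorems of Berge and Dini.

## 2. Recursive program

The framework is that of [4, Section 3], with one assumption omitted (Remark 1). Throughout, monotone means weakly increasing.

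**2.1. Uncertainty.** Shocks belong to a compact metric space $Z$ with its Borel $\sigma$-algebra. They follow a Markov transition $Q$, so that $Q(z)$ is the law of the next shock when the current one is $z$.

**2.2. Basic notation.** For a metric space $S$, the symbols $\mathcal B^+(S)\supset\mathcal M^+(S)\supset\mathcal C^+(S)$ denote the bounded non-negative functions on $S$ that are, respectively, arbitrary, Borel measurable and continuous. Functions are ordered pointwise, and numbers are identified with constant functions.

**2.3. Feasibility restrictions.** Let $X$ be a closed convex subset of a Banach space. The correspondence $G:X\times Z\twoheadrightarrow X$ is continuous and has non-empty compact values. The return $c:D\to\mathbb R^+$ is bounded and continuous on
$$D=\{(x,y,z):y\in G(x,z)\},$$
and $\kappa$ denotes its supremum. For each $z$, the graph of $G(\cdot,z)$ is convex and $c(\cdot,\cdot,z)$ is concave on it.

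**2.4. Recursive utility.** The aggregator $W:\mathbb R^+\times\mathbb R^+\to\mathbb R^+$ is continuous, monotone and jointly concave. For each $r\ge0$ there is $v$ with $W(r,v)<v$, and $W(r,0)>0$ whenever $r>0$.

The certainty equivalent $M^*:\mathcal M^+(Z)\to\mathcal M^+(Z)$ is monotone, leaves constants unchanged and satisfies the following conditions.

**Assumption 1** (Subhomogeneity). *$M^*(\theta f)\ge\theta M^*f$ for all $f$ in $\mathcal M^+(Z)$ and $\theta$ in $(0,1)$.*

**Assumption 2** (Negligible events). *If $f=g$ holds $Q(z)$-almost surely, then $(M^*f)(z)=(M^*g)(z)$.*

**Assumption 3** (Continuity). *$M^*$ maps $\mathcal C^+(Z)$ into itself and is continuous on it for the supremum norm.*

These are Assumptions 1, 2, 3 and 5 of [4], with the second and the last merged. The first two above enter only through the following implication, valid for $f,g$ in $\mathcal M^+(Z)$ and $\theta$ in $[0,1]$:
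$$f\ge\theta g\quad Q(z)\text{-almost surely}\quad\Longrightarrow\quad(M^*f)(z)\ge\theta\,(M^*g)(z).\tag{1}$$
Indeed, $(M^*f)(z)=(M^*\max\{f,\theta g\})(z)\ge(M^*\theta g)(z)\ge\theta(M^*g)(z)$.

**Remark 1** (Monotone continuity). Assumption 4 of [4] also requires $M^*$ to preserve monotone pointwise limits of continuous functions. We do not need it, and it does not follow from the other conditions. For example, let shocks be independent and uniform on $[0,1]$, and let $M^*f$ be the essential infimum of $f$. Assumptions 1–3 hold. Yet the functions $\min\{nz,1\}$ all have certainty equivalent $0$, while their limit has certainty equivalent $1$.

**2.5. Bellman operator.** For $v$ in $\mathcal M^+(X\times Z)$, put $(Mv)(y,z)=(M^*v(y,\cdot))(z)$ and
$$(Tv)(x,z)=\sup_{y\in G(x,z)}W\big(c(x,y,z),(Mv)(y,z)\big).$$

**Lemma 1** (Bellman operator). *The operator $T:\mathcal M^+(X\times Z)\to\mathcal B^+(X\times Z)$ is monotone and maps $\mathcal C^+(X\times Z)$ into itself.*

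**Remark 2** (Measurability). If $v$ is discontinuous, $Tv$ may fail to be measurable. To give a meaning to $T^nv$ in all cases, let $T$ also denote any monotone extension to $\mathcal B^+(X\times Z)$, such as $v\mapsto\inf\{Tf:v\le f\in\mathcal M^+(X\times Z)\}$. Nothing below depends on the choice.

For $r\ge0$, the set $\{v\ge 0:W(r,v)\ge v\}$ is closed and convex, contains $0$ and is not all of $\mathbb R^+$. It is therefore an interval $[0,\eta(r)]$. By continuity, $\eta(r)$ is the largest solution of $v=W(r,v)$, and it is monotone in $r$. As in [4], set $\underline\eta=\eta(0)$ and fix any constant $\bar\eta\ge\eta(\kappa)$. (For $\kappa>0$, concavity makes $\eta(\kappa)$ the only solution of $v=W(\kappa,v)$, which is how it is introduced there.) Then
$$\underline\eta\le\bar\eta,\qquad T\underline\eta\ge W(0,\underline\eta)=\underline\eta,\qquad T\bar\eta\le W(\kappa,\bar\eta)\le\bar\eta.\tag{2}$$

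**2.6. Plans.** Fix an initial state $(x_0,z_0)$. A history at date $t$ is a string $h=(z_0,\dots,z_t)$. A *feasible plan* assigns points $x_t(h)$ and $y_t(h)$ of $X$ to each history, starting from $x_0$, so that
$$y_t(h)\in G(x_t(h),z_t)\qquad\text{and}\qquad x_{t+1}(h,z')=y_t(h)\ \text{ for all }z'\in Z.$$
As in [4], plans need not be measurable.

A sequence $(H_t)$ of Borel sets of date-$t$ histories is *exhaustive* if $H_0=\{z_0\}$ and, for each $h$ in $H_t$, the history $(h,z')$ belongs to $H_{t+1}$ for $Q(z_t)$-almost every $z'$. The truncations $\mathcal F_t(E)$ of an exhaustive event $E$ in [4] form such a sequence. Given a feasible plan and an exhaustive sequence, define
$$\epsilon_t=\inf_{h\in H_t}c\big(x_t(h),y_t(h),z_t\big)\qquad\text{and}\qquad s_n=\sum_{t=0}^{n-1}W(\epsilon_t,0).$$
Thus $\epsilon_t$ is the return that the plan guarantees at date $t$.

The state $(x_0,z_0)$ is *trivial* if $G(x_0,z)=\{x_0\}$ and $c(x_0,x_0,z)=0$ for all $z$.

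## 3. Uniqueness

The remaining hypothesis is Assumption 6 of [4].

**Assumption 4** (Interiority). *From every non-trivial state there are a feasible plan and an exhaustive sequence with $\liminf_t\epsilon_t>0$.*

Under this assumption $s_n$ diverges, at least linearly in $n$.

The mechanism is easiest to see without uncertainty. Suppose that a plan yields a current return $r$ and a continuation value $m$. Mix it, with weight $\lambda$, with a plan that yields at least $\epsilon$. If the continuation of the mixture is worth at least $\theta m$, where $\theta\le1-\lambda$, then its current value is at least
$$W(\lambda\epsilon+\theta r,\theta m)\ge\lambda W(\epsilon,0)+\theta W(r,m).$$
Values do not exceed $\bar\eta$. So each step back in time raises the secured fraction $\theta$ by at least $\lambda W(\epsilon,0)/\bar\eta$. Even if it is zero at the terminal date, the fraction reaches $1-\lambda$ in finitely many steps. Choosing $\lambda$ so that this takes exactly $n$ steps gives the following estimate, which does not require Assumption 4.

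**Lemma 2** (Finite-horizon comparison). *Take any feasible plan and any exhaustive sequence from $(x_0,z_0)$. Whenever $s_n>0$,*
$$(T^n\bar\eta)(x_0,z_0)-(T^n0)(x_0,z_0)\le\frac{\bar\eta^2}{\bar\eta+s_n}.$$

The theorem of Bloise and Vailakis follows by squeezing.

**Proposition 1** (Uniqueness). *In the program of Section 2, under Assumption 4, the Bellman operator has exactly one fixed point $v^*$ in the interval $[\underline\eta,\bar\eta]\subset\mathcal M^+(X\times Z)$, and $v^*$ is continuous. For every $v$ in this interval, the orbit $(T^nv)$ stays between $\underline\eta$ and $\bar\eta$ and converges to $v^*$ uniformly on compact subsets of $X\times Z$. Moreover, in the situation of Lemma 2,*
$$|(T^nv)(x_0,z_0)-v^*(x_0,z_0)|\le\frac{\bar\eta^2}{\bar\eta+s_n}.$$

In particular, the error is $O(1/n)$ at each non-trivial state, with a constant that may depend on the state.

**Remark 3** (Weaker interiority). The proof uses Assumption 4 only to ensure that $s_n\to\infty$. The proposition therefore remains true when $\liminf_t\epsilon_t>0$ is replaced by $\sum_t\epsilon_t=\infty$, since concavity gives $W(\epsilon_t,0)\ge(\epsilon_t/\kappa)W(\kappa,0)$.

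**Remark 4** (Fixed points outside the interval). Any two fixed points in $\mathcal M^+(X\times Z)$ lie between $T^n0$ and $T^n\bar\eta$ once $\bar\eta$ is large enough. Under Assumption 4, Lemma 2 thus shows that they agree at every non-trivial state. This recovers [4, Lemma 4] without its semicontinuity requirement.

Two deterministic examples mark the limits of these results. In both, $X=[0,1]$ and $Z$ is a single point.

**Example 1** (Slow convergence). The order $1/n$ that Lemma 2 gives under interiority cannot be improved. In a variant of [4, Example 6], take
$$G(x)=[0,x],\qquad c(x,y)=2x-y,\qquad W(r,v)=r+\min\{v,1\},\qquad\bar\eta=3.$$
Constant plans verify Assumption 4. By induction on $n\ge1$,
$$(T^n\bar\eta)(x)=2x+1\qquad\text{and}\qquad(T^n0)(x)=2x+(n-1)\min\{x,1/n\}.$$
The difference is exactly $1/n$ when $x\ge1/n$.

**Example 2** (Multiplicity inside the interval). Interiority cannot simply be deleted from Proposition 1. Take
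$$G(x)=\{x/4\},\qquad c(x,y)=x,\qquad W(r,v)=\min\{r+2v,\sqrt r\},$$
so that $\underline\eta=0$ and we may choose $\bar\eta=1$. All the conditions of Section 2 hold. Substitution shows that both $\sqrt x$ and $\min\{2x,\sqrt x\}$ are fixed points, and they differ on $(0,1/4)$.

## 4. Comments

The theorem is due to Bloise and Vailakis [4], and so is the device of mixing with an interior plan (Step 3 in the proof of their Lemma 4). Improving the ratio between two functions by concavity is the classical method of Krasnosel'skiĭ [8]. Marinacci and Montrucchio [9] brought monotone concave methods to this class of aggregators, and the ratio argument appears in Step 4 of the same proof in [4]. Trapping the value between a lower and an upper orbit is also standard, and underlies the biconvergence of Streufert [12].

What this note adds is to perform the mixing and the ratio improvement in a single induction on the finite-horizon values. These values are continuous, and the induction treats one history and one action at a time. Hence no policy is selected, no plan is ever assigned a utility, and no limit is exchanged with a supremum or a certainty equivalent. Lemma 2 and the squeeze replace Lemmas 4, 5 and 6 of [4].

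Error bounds based on concavity or subhomogeneity are known in other settings. Becker and Rincón-Zapatero [2] obtain one for recursive utility on the interior of the consumption cone. Jaśkiewicz and Nowak [7, Remark 4] obtain one for the Bellman operator by iterating a ratio improvement, with a CES aggregator and all returns bounded away from zero. Here only one plan from each non-trivial state is required to have returns eventually bounded away from zero, and the bound may vary with the state.

Other approaches rely on every policy having a unique value. Ren and Stachurski [11] obtain this property from the theorem of Du [6], under a uniform strict bound at one end of the order interval. Peng, Stachurski and Yang [10] assume that each policy operator is globally stable. The property can fail under the present hypotheses. If the correspondence in Example 2 is enlarged to $G(x)=[0,x]$, then Assumption 4 holds, while the policy $y=x/4$ still has at least two values in $[\underline\eta,\bar\eta]$.

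Finally, Bloise, Le Van and Vailakis [5] use Tarski's Theorem to trace every multiplicity of values to a multiplicity of recursive utilities, and they give sufficient conditions for uniqueness. Our account of that paper rests on its abstract, and we have not compared its proofs with ours. The argument below bypasses that reduction altogether.

## Appendix: Proofs

We use two textbook results.

- *Berge's Theorem* [1, Theorem 17.31]; see also [3]. If a correspondence is continuous with non-empty compact values, and an objective is continuous on its graph, then the maximum value is continuous.
- *Dini's Theorem* [1, Theorem 2.66]. Continuous functions that decrease pointwise to zero on a compact space converge uniformly.

**Proof of Lemma 1.** Monotonicity is inherited from $W$ and $M^*$, and $Tv\le W(\kappa,\sup v)$. Let $v$ be continuous and let $(y_k,z_k)\to(y,z)$. Since $Z$ is compact, $v(y_k,\cdot)\to v(y,\cdot)$ uniformly. By Assumption 3, $M^*v(y_k,\cdot)$ converges uniformly to the continuous function $M^*v(y,\cdot)$. Hence $(Mv)(y_k,z_k)\to(Mv)(y,z)$. Thus $Mv$ is continuous, and so is $Tv$ by Berge's Theorem. □

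**Proof of Lemma 2.** Write $a_k=T^k0$ and $b_k=T^k\bar\eta$. By Lemma 1 and (2), these functions are continuous with values in $[0,\bar\eta]$. Fix $n$ with $s_n>0$ and put
$$\lambda=\frac{\bar\eta}{\bar\eta+s_n},\qquad\theta_t=\frac{s_n-s_t}{\bar\eta+s_n}\quad(0\le t\le n).$$
Then $1-\lambda=\theta_0\ge\dots\ge\theta_n=0$ and
$$\lambda W(\epsilon_t,0)=(\theta_t-\theta_{t+1})\,\bar\eta.\tag{3}$$
We show by backward induction on $t$ that, for every history $h$ in $H_t$ with last shock $z$, and every $x$ in $X$,
$$a_{n-t}\big(\lambda x_t(h)+(1-\lambda)x,\,z\big)\ge\theta_t\,b_{n-t}(x,z).\tag{$*$}$$

This holds at $t=n$, because $\theta_n=0$. Suppose that it holds at $t+1$. Take $h$ and $x$ as above and any $y$ in $G(x,z)$. Set
$$\hat x=\lambda x_t(h)+(1-\lambda)x,\qquad\hat y=\lambda y_t(h)+(1-\lambda)y,$$
and abbreviate $r=c(x,y,z)$ and $m=(Mb_{n-t-1})(y,z)$. By convexity of the program, $\hat y$ lies in $G(\hat x,z)$ and
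$$c(\hat x,\hat y,z)\ge\lambda\epsilon_t+(1-\lambda)r\ge\lambda\epsilon_t+\theta_{t+1}r.$$
For $Q(z)$-almost every $z'$, the history $(h,z')$ lies in $H_{t+1}$, and $x_{t+1}(h,z')=y_t(h)$. For such $z'$, the induction hypothesis with $y$ in place of $x$ reads
$$a_{n-t-1}(\hat y,z')\ge\theta_{t+1}\,b_{n-t-1}(y,z').$$
By (1), it follows that $(Ma_{n-t-1})(\hat y,z)\ge\theta_{t+1}m$. Therefore
$$\begin{aligned}
a_{n-t}(\hat x,z)&\ge W\big(\lambda\epsilon_t+\theta_{t+1}r,\ \theta_{t+1}m\big)\\
&\ge\lambda W(\epsilon_t,0)+\theta_{t+1}W(r,m)\\
&\ge\theta_t\,W(r,m).
\end{aligned}$$
The first line uses the feasible choice $\hat y$ and the monotonicity of $W$. The second is concavity, with the remaining weight $1-\lambda-\theta_{t+1}\ge0$ placed on $W(0,0)\ge0$. The third follows from (3) and $W(r,m)\le b_{n-t}(x,z)\le\bar\eta$. Since $\hat x$ does not depend on $y$, taking the supremum over $y$ in $G(x,z)$ gives $(*)$ at $t$.

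At $t=0$ and $x=x_0$, inequality $(*)$ says that $a_n(x_0,z_0)\ge(1-\lambda)b_n(x_0,z_0)$. Hence $b_n(x_0,z_0)-a_n(x_0,z_0)\le\lambda\bar\eta$, as claimed. □

**Proof of Proposition 1.** By Lemma 1 and (2), the functions $T^n\underline\eta$ and $T^n\bar\eta$ are continuous. The former increase with $n$, the latter decrease, and $T^n\underline\eta\le T^n\bar\eta$. We check that the gap $d_n=T^n\bar\eta-T^n\underline\eta$ tends to zero at every state $(x_0,z_0)$.

If the state is non-trivial, Assumption 4 gives $s_n\to\infty$, and Lemma 2 applies because $T^n\underline\eta\ge T^n0$. If it is trivial, then by induction $(T^n\bar\eta)(x_0,\cdot)$ is a constant $w_n$, with $w_{n+1}=W(0,w_n)$. The limit of the decreasing sequence $(w_n)$ solves $w=W(0,w)$, so it is at most $\underline\eta$. Hence $0\le d_n(x_0,z_0)\le w_n-\underline\eta\to0$.

Let $v^*$ be the common limit of the two orbits. It is both a supremum and an infimum of continuous functions, so it is continuous. Applying $T$ to $T^n\underline\eta\le v^*\le T^n\bar\eta$ gives
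$$T^{n+1}\underline\eta\le Tv^*\le T^{n+1}\bar\eta,$$
and letting $n\to\infty$ yields $Tv^*=v^*$.

Finally, for any $v$ in $[\underline\eta,\bar\eta]$, both $T^nv$ and $v^*$ lie between $T^n\underline\eta$ and $T^n\bar\eta$. Thus
$$|T^nv-v^*|\le d_n.$$
By Dini's Theorem, $d_n\to0$ uniformly on compact sets, which proves convergence. Taking $v$ to be a fixed point proves uniqueness. The error bound follows from Lemma 2, since $d_n\le T^n\bar\eta-T^n0$. □

## References

[1] Aliprantis, C. D. and Border, K. C.: 2006, *Infinite Dimensional Analysis*, third edn, Springer, Berlin.

[2] Becker, R. A. and Rincón-Zapatero, J. P.: 2024, Recursive utility for Thompson aggregators: uniqueness via concave operator theory and iterative approximations, *Communications in Optimization Theory*, postprint.

[3] Berge, C.: 1963, *Topological Spaces*, Oliver and Boyd, Edinburgh.

[4] Bloise, G. and Vailakis, Y.: 2018, Convex dynamic programming with (bounded) recursive utility, *Journal of Economic Theory* **173**, 118–141.

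[5] Bloise, G., Le Van, C. and Vailakis, Y.: 2024, Do not blame Bellman: it is Koopmans' fault, *Econometrica* **92**(1), 111–140.

[6] Du, Y.: 1990, Fixed points of increasing operators in ordered Banach spaces and applications, *Applicable Analysis* **38**, 1–20.

[7] Jaśkiewicz, A. and Nowak, A. S.: 2026, On the Bellman equation in recursive stochastic dynamic programming with the CES aggregator, arXiv:2607.23475.

[8] Krasnosel'skiĭ, M. A.: 1964, *Positive Solutions of Operator Equations*, Noordhoff, Groningen.

[9] Marinacci, M. and Montrucchio, L.: 2010, Unique solutions for stochastic recursive utilities, *Journal of Economic Theory* **145**(5), 1776–1804.

[10] Peng, C., Stachurski, J. and Yang, J.: 2026, Dynamic programming without contractivity, arXiv:2606.12777.

[11] Ren, G. and Stachurski, J.: 2020, Dynamic programming with recursive preferences: optimality and applications, arXiv:1812.05748.

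[12] Streufert, P. A.: 1990, Stationary recursive utility and dynamic programming under the assumption of biconvergence, *Review of Economic Studies* **57**(1), 79–97.
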